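# Almost Sure Asymptotic Tracking with Gaussian Processes and Randomized Event-Triggered Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered learning lets a feedback linearizing controller refine a Gaussian process model with few measurements. Existing guarantees of a vanishing tracking error for such schemes require a known input gain and noiseless training data. This article removes both requirements for single-input systems of order $n$ in controllable canonical form with exactly measured state. We assume that the drift and the uncertain part of the gain lie in the Hilbert spaces of known, bounded, sufficiently smooth kernels, and that the gain has a positive infimum. The noise is independent with zero mean and bounded variance. The reference is fixed in advance and has bounded derivatives up to order $n$. Events are drawn at random according to the posterior variance. For every positive feedback gain, prescribed minimum inter-event time and initial state, the tracking error converges to zero almost surely. For noiseless data and squared exponential kernels, the error has finite energy and only $O((\log T/\log\log T)^n)$ events occur up to time $T$. For feedback linearization with the Gaussian process interpolant, this order is optimal. For the same controller and $n\ge2$, no deterministic causal trigger combines convergence with a positive minimum inter-event time for all references.

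## I. Introduction

A model-based controller can cancel only the dynamics that its model describes. Gaussian processes (GPs) provide such a model when no parametric form is available, and they can be refined while the plant is running. Every new sample, however, makes later predictions more expensive. Event-triggered learning limits this cost by measuring only where the model is uncertain.

Umlauft and Hirche [1] developed this idea for the feedback linearization of $\dot x_n=f(\boldsymbol x)+g(\boldsymbol x)u$. Their main result [1, Thm. 3] states that, with high probability, a threshold on the posterior variance makes the tracking error globally asymptotically stable and keeps the inter-event times above a positive constant. It assumes that $g$ is known, that the data are noiseless, and that $f$ has a known norm bound in the reproducing kernel Hilbert space (RKHS) of a squared exponential (SE) kernel. With noise, they obtain an ultimate bound proportional to the noise level. With unknown $g$, they obtain ultimate boundedness for a sufficiently large feedback gain.

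We ask whether exact tracking remains possible when $g$ is unknown, the data are noisy, and the minimum time between measurements is prescribed.

### A. Related work

The approach of [1] has been extended to limited memory [2], backstepping [3], computational delays [4] and networked control [5]. The guarantees in [3]–[5] are nonzero bounds on the tracking error. Lederer et al. [6] allow an unknown input gain and excite the plant at events, but they prove safety on a compact domain and not convergence. The episodic method of [7] reaches any prescribed accuracy from noisy data, and its authors point out that the convergence result of [1] has no counterpart for noisy data. Boffi, Tu and Slotine [8] obtain asymptotic tracking with a kernel model and a known input matrix by adapting continuously in time.

Several of our tools come from other settings. Randomized triggers are used in remote estimation [9]. Sampling in proportion to the posterior variance underlies adaptive sketching [10] and randomly pivoted Cholesky factorization [11]. Weighting data so that a least-squares estimate stays bounded without excitation goes back to Bercu [12] and Guo [13]. Our correction of the gain estimate is a perceptron step [14].

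We know of no event-triggered GP controller with a proof of vanishing tracking error under measurement noise or with an unknown input gain.

### B. Contribution and structure

The main contribution is a randomized trigger under which the tracking error converges to zero almost surely (Theorem 1). Under Assumptions 1–4 below, it improves on [1, Thm. 3] as follows.

- Both $f$ and $g$ are unknown, and no excitation is added.
- The training data may be noisy.
- No bound on the RKHS norms or the noise variance, and no positive lower bound on $g$, has to be known.
- The minimum inter-event time is chosen freely.
- The kernels need not be SE.

Theorem 1 asserts boundedness and convergence. For noiseless data we also prove stability in probability, with an inter-event time that depends on the initial error (Corollary 1). For SE kernels we bound the number of events and the error energy (Theorems 2 and 3).

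Two negative results concern feedback linearization with the GP interpolant. For $n\ge2$, randomization cannot be dropped unless the reference is previewed (Theorem 4). In particular, the two conclusions of [1, Thm. 3] cannot both hold for every admissible reference. The noiseless event count also has the optimal order for finite error energy (Theorem 5).

Section II states the problem. Sections III, IV and V present the model, the control law and the trigger. Section VI contains the negative results, and Section VII concludes.

### C. Notation

Bold symbols are finite-dimensional vectors and matrices, and $|\mathbb S|$ is the Lebesgue measure of a set of times. The letters $C,c$ denote positive constants that may change between lines. They never depend on time or on a running index. Unless stated otherwise, they may depend on the realization of the random variables.

## II. Problem Formulation

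The plant has state $\boldsymbol x\in\mathbb R^n$, input $u\in\mathbb R$, and dynamics
$$\dot x_1=x_2,\quad\dots,\quad \dot x_{n-1}=x_n,\quad \dot x_n=f(\boldsymbol x)+g(\boldsymbol x)u. \tag{1}$$

**Assumption 1.** Two positive semidefinite kernels $k_f,k_g$ on $\mathbb R^n$ and a bounded, locally Lipschitz function $m_g$ are known. Each kernel satisfies $k(\boldsymbol x,\boldsymbol x)\le1$, and $\boldsymbol x\mapsto k(\cdot,\boldsymbol x)$ is locally Lipschitz into its RKHS. The unknown functions satisfy $f\in\mathcal H_f$ and $g-m_g\in\mathcal H_g$.

The bound $1$ is a normalization. The assumption admits SE kernels, constant kernels, smooth periodic kernels, Matérn kernels of smoothness above one, and their sums. It makes $f$ and $g$ bounded and locally Lipschitz. We say that a kernel is *of SE type* if it is a nonnegative combination of a constant kernel and an SE kernel with arbitrary lengthscales.

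**Assumption 2.** The number $g_0=\inf_{\boldsymbol x}g(\boldsymbol x)$ is positive.

A known gain $g>0$ is covered by treating $gu$ as the input and taking $m_g=1$, $k_g=0$.

**Assumption 3.** The state is measured exactly. At the event times $t_1<t_2<\cdots$ the controller receives
$$y_\kappa=f(\boldsymbol x(t_\kappa))+g(\boldsymbol x(t_\kappa))u(t_\kappa)+\omega_\kappa .$$
The $\omega_\kappa$ have zero mean and variance at most $\sigma_{\rm on}^2<\infty$. They are independent of each other and of the random numbers drawn by the trigger.

In the *noiseless case*, $\sigma_{\rm on}=0$ is known. In the *noisy case*, $\sigma_{\rm on}\ge0$ is unknown.

**Assumption 4.** The reference $\boldsymbol x_d=[x_d\ \ \dot x_d\ \cdots\ x_d^{(n-1)}]^\top$ is deterministic, bounded and Lipschitz.

We fix a bounded Borel version of $x_d^{(n)}$. The controller uses only current values of the reference.

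The goal is to drive $\boldsymbol e=\boldsymbol x-\boldsymbol x_d$ to zero subject to $t_{\kappa+1}-t_\kappa\ge\tau$ for a given $\tau>0$. The number of events in $[0,T]$ is $N(T)$.

## III. Gaussian Process Learning with Unknown Input Gain

We first write GP regression in operator form and then add two rules for closed-loop operation.

### A. Gaussian process regression

In $\mathcal H=\mathcal H_f\times\mathcal H_g$, define
$$\theta=(f,\,g-m_g),\qquad \phi(\boldsymbol x,u)=\big(k_f(\cdot,\boldsymbol x),\,u\,k_g(\cdot,\boldsymbol x)\big),\qquad \psi(\boldsymbol x)=\big(0,\,k_g(\cdot,\boldsymbol x)\big).$$
The inner products of the features $\phi$ form the compound kernel of [1]. A sample with feature $\phi_j$ has the target $\bar y_j=y_j-m_g(\boldsymbol x_j)u_j=\langle\theta,\phi_j\rangle+\omega_j$.

A *model* consists of a prior mean $a\in\mathcal H$ and finitely many samples, each with an assigned variance $s_j^2$. Let $(\Phi h)_j=\langle h,\phi_j\rangle$, $\boldsymbol K=\Phi\Phi^*$ and $\boldsymbol S=\operatorname{diag}(s_j^2)$. The posterior mean and covariance are
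$$\hat\theta=a+\Phi^*(\boldsymbol K+\boldsymbol S)^{-1}(\bar{\boldsymbol y}-\Phi a),\qquad P=I-\Phi^*(\boldsymbol K+\boldsymbol S)^{-1}\Phi . \tag{2}$$
We write $\hat\theta=(\hat f,\hat g-m_g)$ and note that $0\preceq P\preceq I$. The posterior variance at a feature $\phi$ is
$$\sigma^2=\langle\phi,P\phi\rangle=\min_{\boldsymbol\alpha}\Big\{\big\|\phi-\sum_j\alpha_j\phi_j\big\|^2+\sum_j\alpha_j^2s_j^2\Big\}. \tag{3}$$
Thus removing samples cannot decrease it. Storing $\phi$ with variance $s^2$ replaces $P$ by
$$P-\frac{P\phi\otimes P\phi}{s^2+\sigma^2}. \tag{4}$$

Since $P\Phi^*=\Phi^*(\boldsymbol K+\boldsymbol S)^{-1}\boldsymbol S$, the estimation error is
$$\theta-\hat\theta=Pv,\qquad v=\theta-a-\sum_j\omega_j\phi_j/s_j^2 , \tag{5}$$
where the sum is omitted in the noiseless case. Put $Q=\langle v,Pv\rangle$ and
$$\Delta=\langle\theta-\hat\theta,\phi(\boldsymbol x,u)\rangle=(f-\hat f)(\boldsymbol x)+(g-\hat g)(\boldsymbol x)\,u .$$
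From $P^2\preceq P$ and the Cauchy–Schwarz inequality,
$$\|\theta-\hat\theta\|^2\le Q,\qquad \Delta^2\le Q\sigma^2. \tag{6}$$

### B. Closed-loop identification

Model $0$ has $a=0$ and no samples. Event $\kappa$ supplies a point $(\boldsymbol x,u)$, the measurement $y_\kappa$, and a scale $W\ge1$ that is specified in Section IV. Model $\kappa$ arises from model $\kappa-1$ by the following rules, in which $\hat g$ and $\sigma$ refer to model $\kappa-1$.

*Rule 1 (prior mean).* Let $\eta=1/(1+J)$, where $J$ is the number of corrections so far. If $\hat g(\boldsymbol x)<\eta$, the event is a *correction*, and $\eta\,\psi(\boldsymbol x)$ is added to $a$. Otherwise the event is *regular*.

*Rule 2 (assigned variance).* If $\sigma=0$, the sample is discarded. Otherwise it is stored together with its *class*, which is the pair of integers $l\ge0$, $i\ge1$ given by
$$2^l\le W<2^{l+1},\qquad 2^{-i}\le q<2^{1-i},\qquad q=\frac{\sigma^2}{W+\sigma^2}. \tag{7}$$
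In the noiseless case we set $s=0$. In the noisy case, the $M$-th sample of its class receives
$$s^2=(W+\sigma^2)\,i\,(1+2^{-i}M)^{2/3}. \tag{8}$$
In both cases $\boldsymbol K+\boldsymbol S$ stays invertible.

Let $\mathcal G_\kappa$ be the $\sigma$-algebra generated by $\omega_1,\dots,\omega_\kappa$ and all random numbers of the trigger. In our closed loop, the occurrence of event $\kappa$ and its data $(\boldsymbol x,u,W)$ are $\mathcal G_{\kappa-1}$-measurable. The next lemma uses no other property of the trigger.

**Lemma 1.** Under Assumptions 1–3, the quantities
$$\bar Q=\sup_\kappa Q_\kappa,\qquad \bar J=\sup_\kappa J_\kappa,\qquad \sum_{\text{regular events}}\frac{\Delta^2}{s^2+\sigma^2}$$
are almost surely finite. Here $\Delta$ and $\sigma$ are evaluated before the update. In the noiseless case, all three are bounded by deterministic constants that depend only on $\|\theta\|$ and $g_0$.

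*Proof.* The $j$-th correction replaces $v$ by $v-\psi/j$. We have $\|\psi\|\le1$ and $\langle Pv,\psi\rangle=g(\boldsymbol x)-\hat g(\boldsymbol x)>g_0-1/j$. Hence $Q$ changes by at most $-2g_0/j+3/j^2$.

Storing a sample replaces $P$ by (4) and, in the noisy case, $v$ by $v-\omega_\kappa\phi/s^2$. Given $\mathcal G_{\kappa-1}$, the expected change of $Q$ is therefore at most
$$-\frac{\langle Pv,\phi\rangle^2}{s^2+\sigma^2}+\sigma_{\rm on}^2\frac{\sigma^2}{s^4}.$$
At a regular event, $\langle Pv,\phi\rangle=\Delta$. In the noiseless case the change equals the first term.

In the noisy case, (7) and (8) give, for every sequence of samples,
$$\sum\frac{\sigma^2}{s^4}\le\sum_{l\ge0}\sum_{i\ge1}\frac{2^{1-l}}{i^2}\sum_{M\ge1}\frac{2^{-i}}{(1+2^{-i}M)^{4/3}}\le 2\pi^2<20, \tag{9}$$
because the innermost sum is at most $\int_0^\infty(1+y)^{-4/3}dy=3$.

With sums restricted to the first $\kappa$ events, define
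$$Y_\kappa=Q_\kappa+\sum_{\rm regular}\frac{\Delta^2}{s^2+\sigma^2}+\sum_{j\le J_\kappa}\frac{2g_0}{j}+\Big(5-\sum_{j\le J_\kappa}\frac3{j^2}\Big)+\sigma_{\rm on}^2\Big(20-\sum_{\rm stored}\frac{\sigma^2}{s^4}\Big).$$
The last term is omitted in the noiseless case, and $Y_\kappa$ is held constant after the last event if there is one. All five terms are nonnegative, and $Y_\kappa$ is a supermartingale. It is thus almost surely bounded. As the harmonic series diverges, this proves the first claim. In the noiseless case, $Y_\kappa\le Y_0=\|\theta\|^2+5$ holds surely. ∎

### C. Discussion

Lemma 1 does not say that $f$ and $g$ are identified separately, and this will not be needed. Rule 1 replaces the offline choice of a prior mean in [1, Lem. 2] by finitely many online steps.

Rule 2 differs from the weights in [12], [13] by keeping one counter per class. With a single counter, the many samples from well-known regions would reduce the weight of a later sample from an unexplored one.

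## IV. Feedback Linearizing Control Law

### A. Control law

Choose $k_c>0$ and $\boldsymbol\lambda\in\mathbb R^{n-1}$ such that $z^{n-1}+\lambda_{n-1}z^{n-2}+\dots+\lambda_1$ is Hurwitz. As in [1], let
$$r=[\boldsymbol\lambda^\top\ 1]\boldsymbol e,\qquad \nu=-k_cr-\boldsymbol\lambda^\top\boldsymbol e_{2:n}+x_d^{(n)} .$$

Each model is put into use with delay $\tau$. Model $0$ is *active* on $[0,t_1+\tau)$, and model $\kappa$ is active on $[t_\kappa+\tau,t_{\kappa+1}+\tau)$. The input is computed from the active model as
$$u=\frac{\nu-\hat f(\boldsymbol x)}{\max\{\hat g(\boldsymbol x),\eta\}}. \tag{10}$$
For a fixed model, the closed-loop vector field is locally Lipschitz in $\boldsymbol x$ and grows at most linearly. If events are at least $\tau$ apart, there is consequently a unique solution on $[0,\infty)$.

### B. Error dynamics

With $d=f(\boldsymbol x)+g(\boldsymbol x)u-\nu$, the tracking error obeys
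$$\dot{\boldsymbol e}=\boldsymbol A\boldsymbol e+\boldsymbol b\,d,\qquad \dot r=-k_cr+d. \tag{11}$$
Here $\boldsymbol b$ is the last unit vector and $\boldsymbol A$ is a Hurwitz companion matrix. Let $\boldsymbol R\succ0$ solve $\boldsymbol A^\top\boldsymbol R+\boldsymbol R\boldsymbol A=-2\boldsymbol I$, and set
$$V=\boldsymbol e^\top\boldsymbol R\boldsymbol e,\qquad W=1+V,\qquad c_1=\|\boldsymbol R\boldsymbol b\|^2 .$$
This $W$ is the scale in Rule 2.

From now on, $\Delta(t)$, $\sigma(t)$ and $q(t)$ refer to the active model at $(\boldsymbol x(t),u(t))$. Likewise, $s(t)^2$ is the variance that Rule 2 would assign if this point were added to the active model. Finally, let
$$\mathbb B=\{t:\hat g(\boldsymbol x(t))<\eta\},\qquad p(t)=\begin{cases}1,&t\in\mathbb B,\\ q(t),&t\notin\mathbb B.\end{cases} \tag{12}$$

**Lemma 2.** Let Assumptions 1–4 hold and let events be at least $\tau$ apart. Then $d=\Delta$ outside $\mathbb B$, and almost surely
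$$u^2+\sigma^2\le CW,\qquad d^2\le C\,p\,W. \tag{13}$$
Moreover, for almost every $t$,
$$|\dot W|\le CW,\qquad \dot W\le-\|\boldsymbol e\|^2+c_1d^2. \tag{14}$$
In the noiseless case, $C$ is deterministic and independent of $\tau$ and $\boldsymbol x(0)$.

*Proof.* Outside $\mathbb B$ we have $\nu=\hat f+\hat gu$, so $d=\Delta$. By (6), $|\hat f|\le\|\theta\|+\bar Q^{1/2}$. Also $\eta\ge1/(1+\bar J)$ and $\nu^2\le CW$. This gives $u^2\le CW$, then $\sigma^2\le1+u^2\le CW$, and $d^2\le CW$.

Outside $\mathbb B$, (6) improves the last bound to $d^2\le\bar Q\,q\,(W+\sigma^2)\le CqW$. Both parts of (14) follow from $\dot W=-2\|\boldsymbol e\|^2+2\boldsymbol e^\top\boldsymbol R\boldsymbol b\,d$. The last claim follows from Lemma 1. ∎

## V. Randomized Event-Triggered Model Update

In the noiseless case, a regular event lowers $Q$ by $\Delta^2/\sigma^2$. If events occur at a rate proportional to $\sigma^2$, the denominator cancels, and the finite initial value of $Q$ pays for the time integral of $\Delta^2$. The same cancellation is at work in [11]. It suggests the following scheme.

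**Algorithm 1.**
1. Apply (10) with the active model at all times.
2. Run a Poisson clock of rate $1/\tau$. Give each tick an independent mark $U$, uniform on $(0,1)$.
3. Declare a tick at time $t$ an event if no event lies in $(t-\tau,t)$ and $U\le p(t)$.
4. At an event, measure $y_\kappa$ and apply Rules 1 and 2. Activate the new model at $t_\kappa+\tau$.

By construction, $t_{\kappa+1}-t_\kappa\ge\tau$, and model $\kappa-1$ is active at $t_\kappa$.

The difficulty is that no sample can be taken during the time $\tau$ after an event. The activation delay resolves it, because the trajectory in that window does not depend on whether the event took place.

To make this precise, let $\mathcal F_t$ be generated by the marked ticks up to time $t$ and the whole noise sequence. For $t<0$, it is generated by the noise alone. Call a process *delayed* if it is progressively measurable for $(\mathcal F_{t-\tau})_{t\ge0}$. The model active at time $t$ depends only on events up to $t-\tau$. Hence $\boldsymbol x,u,W,\Delta,\sigma,s,p$ and the indicator of $\mathbb B$ are delayed.

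**Lemma 3.** Every delayed process $w\ge0$ satisfies
$$\frac1{3\tau}\,\mathbb E\int_0^\infty pw\,dt\ \le\ \mathbb E\sum_\kappa w(t_\kappa)\ \le\ \frac1\tau\,\mathbb E\int_0^\infty pw\,dt. \tag{15}$$
If $w\le1$, then almost surely $\sum_\kappa w(t_\kappa)<\infty$ implies $\int_0^\infty pw\,dt<\infty$.

*Proof.* Let $\chi(t)$ indicate that $(t-\tau,t)$ contains no event. The processes $\chi,p,w$ are $(\mathcal F_t)$-predictable. The compensation formula for marked Poisson processes [15] gives
$$\mathbb E\sum_\kappa w(t_\kappa)=\frac1\tau\int_0^\infty\mathbb E[\chi(t)p(t)w(t)]\,dt .$$
The upper bound follows from $\chi\le1$. For the lower bound, note that $\chi(t)=1$ if $(t-\tau,t)$ contains no tick. This has probability at least $\exp(-1)>1/3$ and is independent of $\mathcal F_{t-\tau}$, hence of $p(t)w(t)$.

For $L\in\mathbb N$, let $w_L(t)=w(t)$ if $\sum_{t_\kappa\le t-\tau}w(t_\kappa)\le L$, and $w_L(t)=0$ otherwise. This process is delayed. Since events are at least $\tau$ apart, $\sum_\kappa w_L(t_\kappa)\le L+1$. By (15), $\int pw_L\,dt<\infty$ almost surely for all $L$. If $\sum_\kappa w(t_\kappa)$ is finite, then $w=w_L$ for some $L$. ∎

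### A. Convergence for noisy and noiseless measurements

**Theorem 1.** Let Assumptions 1–4 hold, and let the plant (1) be controlled by Algorithm 1 with any $k_c>0$ and $\tau>0$. Then all inter-event times are at least $\tau$. For every initial state, almost surely, $\boldsymbol x$ and $u$ are bounded and
$$\lim_{t\to\infty}\boldsymbol e(t)=\boldsymbol 0,\qquad \lim_{T\to\infty}N(T)/T=0 .$$

*Proof. Step 1: two integral bounds.* Apply Lemma 3 to the indicator of $\mathbb B$. Its sum over the events is $\bar J<\infty$, and $p=1$ on $\mathbb B$. Hence $|\mathbb B|<\infty$.

Next let $w=\min\{1,\Delta^2/(s^2+\sigma^2)\}$ at times outside $\mathbb B$ with $\sigma>0$, and $w=0$ otherwise. Lemmas 1 and 3 give
$$\int_0^\infty pw\,dt<\infty\quad\text{almost surely}. \tag{16}$$

*Step 2: boundedness.* Let $\mathbb S_l=\{t:2^l\le W(t)<2^{l+1}\}$. Let $N_l$ count the events at times $t\in\mathbb S_l$ with $|\mathbb S_l\cap[0,t]|\le1$. The indicator of these times is delayed, so $\mathbb E N_l\le1/\tau$ by (15). By Fatou's lemma, $\liminf_lN_l<\infty$ almost surely. Therefore
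$$\sum_l\frac1{1+N_l}=\infty. \tag{17}$$

Fix a realization with all these properties, and suppose that $W$ is unbounded. Then $W$ crosses $[2^l,2^{l+1}]$ for every $l$ with $2^l>W(0)$. Since $|\dot W|\le CW$, there is $\mu\in(0,1]$, independent of $l$, with $|\mathbb S_l|>\mu$. Choose $T_l$ such that $\mathbb I_l=\mathbb S_l\cap[0,T_l]$ has measure $\mu$.

On $\mathbb I_l$ we have $W\ge2$, so $\|\boldsymbol e\|^2\ge c_0W$ with $c_0=1/(2\|\boldsymbol R\|)$. Clip $W$ to $[2^l,2^{l+1}]$ and take the logarithm. The resulting function is minimal at $t=0$. Almost everywhere, its derivative is $\dot W/W$ on $\mathbb S_l$ and zero elsewhere. By (14),
$$0\le\int_{\mathbb I_l}\frac{\dot W}{W}\,dt\le-c_0\mu+c_1\int_{\mathbb I_l}\frac{d^2}{W}\,dt .$$

Put $\zeta=c_0/(2c_1)$. The function $d^2/W$ is at most $C$ and has mean at least $2\zeta$ on $\mathbb I_l$. So it is at least $\zeta$ on a subset of measure at least $\zeta\mu/C$. The $\mathbb I_l$ are disjoint and $|\mathbb B|<\infty$, so $|\mathbb I_l\cap\mathbb B|\to0$. For all large $l$, we thus obtain a set $\mathbb I_l'\subset\mathbb I_l\setminus\mathbb B$ of measure at least $c$ on which $\Delta^2\ge\zeta W$.

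On $\mathbb I_l'$, (13) gives $p=q\ge\zeta/C$. The class index $i$ is therefore bounded independently of $l$. The counter $M$ in (8) is at most $1+N_l$, since earlier samples of the same class were taken in $\mathbb I_l$. Hence $s^2+\sigma^2\le CW(1+N_l)$ on $\mathbb I_l'$, and
$$\int_{\mathbb I_l'}pw\,dt\ge\frac{c}{1+N_l}.$$
Summing over $l$ and using (17) contradicts (16). So $W$ is bounded, and with it $\boldsymbol x$ and $u$.

*Step 3: every class contains finitely many samples.* By Step 2, the features lie in a compact subset of $\mathcal H$. Suppose that class $(l,i)$ contains infinitely many samples. Each of them has $\sigma^2\ge q\ge2^{-i}$. Partition the compact set into finitely many cells of squared diameter at most $2^{-i-1}$.

In the noiseless case, a second sample in the same cell has $\sigma^2\le2^{-i-1}$ by (3), which is impossible.

In the noisy case, the $M$-th sample of the class has $s^2\le CM^{2/3}$. So $\sum s_j^{-2}$ diverges over the samples of this class in some cell. For one of these samples, let $\Lambda$ be the sum of $s_j^{-2}$ over its predecessors among them. Choosing $\alpha_j=s_j^{-2}/\Lambda$ for these predecessors in (3) gives $\sigma^2\le2^{-i-1}+1/\Lambda$. As $\Lambda\to\infty$, this is again a contradiction.

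*Step 4: convergence.* Fix a rational $\varepsilon>0$. Only finitely many classes are compatible with $q\ge\varepsilon$ and the bound on $W$. By Step 3 and $\bar J<\infty$, only finitely many events have $p\ge\varepsilon$. Lemma 3, applied to the indicator of $\{p\ge\varepsilon\}$, shows that this set has finite measure.

By (13), $d$ is then the sum of an integrable function and a function bounded by $C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Since $\boldsymbol A$ is Hurwitz, $\limsup_{t\to\infty}\|\boldsymbol e(t)\|\le C\sqrt\varepsilon$.

Finally, all but finitely many events have marks below $\varepsilon$. Ticks with such marks form a Poisson process of rate $\varepsilon/\tau$, so $\limsup N(T)/T\le\varepsilon/\tau$. Letting $\varepsilon\to0$ completes the proof. ∎

### B. Stability and event count for noiseless measurements

**Theorem 2.** In the setting of Theorem 1, the following holds in the noiseless case.

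(a) There is a random variable $Z\ge0$ with $\mathbb EZ\le C_0\tau$ such that
$$V(t)+\int_0^t\|\boldsymbol e\|^2dt'\le(1+V(0))\exp(Z)-1\qquad\text{for all }t\ge0. \tag{18}$$
The constant $C_0>0$ is deterministic and independent of $\tau$ and $\boldsymbol x(0)$. In particular, $\int_0^\infty\|\boldsymbol e\|^2dt<\infty$ almost surely.

(b) If $k_f$ and $k_g$ are of SE type, then almost surely
$$\limsup_{T\to\infty}\ N(T)\Big(\frac{\log\log T}{\log T}\Big)^n\le12\cdot4^n .$$

*Proof.* (a) Put $Z=c_1\int_0^\infty d^2/W\,dt$ and $G(t)=W(t)+\int_0^t\|\boldsymbol e\|^2dt'$. By (14), $\dot G\le c_1(d^2/W)\,G$, which gives (18).

Let $w=1$ on $\mathbb B$ and $w=\Delta^2/\sigma^2$ outside $\mathbb B$, with $0/0=0$. Outside $\mathbb B$, Lemma 2 gives
$$d^2/W\le C\Delta^2/(W+\sigma^2)=Cpw .$$
On $\mathbb B$, the bound $d^2/W\le Cpw$ is (13). By (15), $\mathbb EZ\le C\tau\,\mathbb E\sum_\kappa w(t_\kappa)$. Lemma 1 bounds the last sum by a constant that depends only on $\|\theta\|$ and $g_0$.

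(b) Fix a realization with bounded $(\boldsymbol x,u)$, and let $C$ be the constant of Lemma 4 in the Appendix. For small $\varepsilon$, let $m$ be the least integer with $C^m/m!\le\varepsilon^2$. Then $m\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

Suppose that $N=12m^n$ samples have $q\ge\varepsilon$. Their Gram determinant is the product of the squared distances of each feature from the span of its predecessors among them. By (3), it is at least $\varepsilon^N$. Lemma 4 with $\varsigma=\varepsilon^2$ gives
$$12m^n\log(1/\varepsilon)\le\log\det(\boldsymbol I+\boldsymbol K/\varepsilon^2)\le(8+o(1))\,m^n\log(1/\varepsilon),$$
which is false for small $\varepsilon$. Hence fewer than $12m^n$ samples have $q\ge\varepsilon$.

By (15), the expected number of events with $p(t_\kappa)<(1+t_\kappa)^{-2}$ is at most $1/\tau$. Apart from these and the corrections, every event in $[0,T]$ has $q\ge(1+T)^{-2}$. Taking $\varepsilon=(1+T)^{-2}$ proves the claim. ∎

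Part (a) yields stability, convergence and a positive inter-event time together, now with $g$ unknown.

**Corollary 1.** In the setting of Theorem 2, let $\delta\in(0,1)$ and $\boldsymbol e(0)\ne\boldsymbol 0$, and choose $\tau=\delta V(0)$. With probability at least $1-\delta$, we have $\boldsymbol e(t)\to\boldsymbol 0$ and
$$\sup_{t\ge0}V(t)\le(1+V(0))\exp(C_0V(0))-1 .$$

*Proof.* Markov's inequality gives $\Pr\{Z>C_0V(0)\}\le\delta$. Now use (18) and Theorem 1. ∎

### C. Rates for noisy measurements

**Theorem 3.** In the setting of Theorem 1, take the noisy case with kernels of SE type. For every $\beta>1/2$, almost surely,
$$N(T)=O(T^\beta),\qquad \int_0^T\|\boldsymbol e\|^2dt=O(T^\beta).$$

*Proof.* Fix a realization with bounded $(\boldsymbol x,u)$. Consider the $N$ samples of one class $(l,i)$, with matrices $\boldsymbol K$ and $\boldsymbol S$, and put $y=2^{-i}N$. Their assigned variances lie between $1$ and $\bar s^2=Ci(1+y)^{2/3}$.

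By successive Schur complements, $\det(\boldsymbol K+\boldsymbol S)/\det\boldsymbol S=\prod_j(1+\tilde\sigma_j^2/s_j^2)$. Here $\tilde\sigma_j^2$ is the posterior variance given only the earlier samples of the class, so $\tilde\sigma_j^2\ge2^{-i}$. Using $\boldsymbol S\succeq\boldsymbol I$ and Lemma 4 with $\varsigma=1$ and $m=\lceil\log(2+N)\rceil$, we get
$$\frac{y}{2\bar s^2}\le\log\det(\boldsymbol I+\boldsymbol K)\le C\log^{n+1}(2+N)\le C\,i^{n+1}\big(1+\log(2+y)\big)^{n+1}.$$
For $y\ge1$ this implies $y^{1/4}\le Ci^{n+2}$. Thus $N\le C2^ii^{4n+8}$. Only finitely many $l$ occur, so $O(\varepsilon^{-1}\log^{4n+8}(1/\varepsilon))$ samples have $q\ge\varepsilon$.

Now consider $\sum_\kappa(1+t_\kappa)^{-\beta}$. By (15), the events with $p(t_\kappa)<(1+t_\kappa)^{-1/2}$ contribute a finite expectation. The number of other events in $[0,T]$ is $O(T^{1/2}\log^{4n+8}T)$, so their contribution is finite too. Hence the sum is almost surely finite, and $N(T)=O(T^\beta)$.

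Lemma 3 then gives $\int_0^\infty(1+t)^{-\beta}p\,dt<\infty$, so $\int_0^Tp\,dt=O(T^\beta)$. By (13) and (14), $\int_0^T\|\boldsymbol e\|^2dt\le V(0)+C\int_0^Tp\,dt$. ∎

### D. Discussion

The posterior variance is evaluated only at clock ticks, and each model update may take up to time $\tau$ to compute. No confidence parameter enters the algorithm, which is why no norm bound is needed.

The results have limits. The constants in Theorem 3 are random, and we do not claim that its exponent is optimal. Transients can be large when $\tau$ is large or $g_0$ is small, so state and input constraints are not enforced. Data are never deleted, and exact interpolation is assumed in the noiseless case.

## VI. Illustration of the Limits

Two analytical scenarios show that neither the randomization nor the order in Theorem 2(b) can be avoided. Both satisfy the hypotheses of [1, Thm. 3].

Throughout this section, $g\equiv1$ is known, the data are noiseless, and $k_f(\boldsymbol x,\boldsymbol x')=\exp(-\|\boldsymbol x-\boldsymbol x'\|^2/2)$. The input is $u=\nu-\hat f(\boldsymbol x)$. The model $\hat f$ is the GP interpolant, that is, the orthogonal projection of $f$ onto the span of the sampled kernel sections. It is activated after any fixed delay. Delay zero gives the controller of [1], and delay $\tau$ gives ours.

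The functions $\boldsymbol x^\alpha\exp(-\|\boldsymbol x\|^2/2)/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^n$, form an orthonormal basis of $\mathcal H_f$, and all elements of $\mathcal H_f$ are real analytic [16].

For a probability measure $\gamma$ with a density, we take $f=\int k_f(\cdot,\boldsymbol x')\,d\gamma(\boldsymbol x')$. Then $\|f\|\le1$ and $\langle f,h\rangle=\int h\,d\gamma$. Every residual $f-\hat f$ has norm at most $1$, so it is bounded by $1$ and $1$-Lipschitz.

If a nonzero polynomial $\pi$ vanishes at all samples, then $h_\pi=\pi^2\exp(-\|\boldsymbol x\|^2/2)$ is orthogonal to $\hat f$. Therefore
$$\langle f-\hat f,h_\pi\rangle=\int h_\pi\,d\gamma>0. \tag{19}$$
Such test functions are a standard device in lower bounds for quadrature, see e.g. [17].

### A. Scenario 1: Deterministic triggers

For a fixed plant and initial state, a deterministic trigger assigns event times to each reference. It is *causal* if the events in $[0,t]$ depend only on the restriction of $\boldsymbol x_d$ to $[0,t]$. Such a trigger may use all past states and data, and even $f$ itself.

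**Theorem 4.** Let $n\ge2$ and let $\gamma$ be the standard Gaussian measure, so that $f(\boldsymbol x)=2^{-n/2}\exp(-\|\boldsymbol x\|^2/4)$. For every deterministic causal trigger and every $\boldsymbol e_0$, there are an initial state and a reference satisfying Assumption 4, with $\boldsymbol e(0)=\boldsymbol e_0$, such that
$$\inf_\kappa(t_{\kappa+1}-t_\kappa)=0\qquad\text{or}\qquad \boldsymbol e(t)\not\to\boldsymbol 0 .$$

*Proof.* We make the state follow an ellipse and leave it briefly after each event. Call the vector of derivatives of orders $0,\dots,n-1$ the *jet* of a function. Let $\boldsymbol z(t)$ be the jet of $\sin2t$, and take $\boldsymbol x(0)=\boldsymbol z(0)$.

*Construction.* For $\ell\in(0,1]$, an *$\ell$-bump* is a smooth function supported in an interval of length $\ell$, with $C^n$ norm at most $\ell$. There is $\delta(\ell)>0$ such that every vector of norm less than $\delta(\ell)$ is the jet of an $\ell$-bump at the midpoint of its interval. Put $\ell_1=1$. Let $\ell_{\kappa+1}=\ell_\kappa$ if $t_{\kappa+1}\ge t_\kappa+\ell_\kappa$, and $\ell_{\kappa+1}=\ell_\kappa/2$ otherwise.

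Enumerate $\mathbb Q^n$. At event $\kappa$, let $\boldsymbol\xi_\kappa$ be the first unused rational point at distance less than $\delta(\ell_\kappa)$ from $\boldsymbol z_\kappa=\boldsymbol z(t_\kappa+\ell_\kappa/2)$. Choose an $\ell_\kappa$-bump on $[t_\kappa,t_\kappa+\ell_\kappa]$ whose jet at the midpoint is $\boldsymbol\xi_\kappa-\boldsymbol z_\kappa$.

Given the first $\kappa\ge0$ events, let $\boldsymbol x$ be the jet of $\sin 2t$ plus their bumps. Compute $d=(f-\hat f)(\boldsymbol x)$ as if no further event occurred, solve (11) from $\boldsymbol e_0$, and set $\boldsymbol x_d=\boldsymbol x-\boldsymbol e$. For this reference, $\boldsymbol x$ is the closed-loop solution up to the next event, which defines $t_{\kappa+1}$. The next stage changes $\boldsymbol x_d$ only after $t_{\kappa+1}$. By causality, it preserves the events found so far.

Bumps of equal length do not overlap, so the sum of all bumps has $C^n$ norm at most $2$. Together with $|d|\le1$, this shows that the resulting reference satisfies Assumption 4. If the events accumulate at a finite time, continue the reference admissibly beyond it. The first alternative then holds.

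*Consequence of convergence.* Suppose now that the inter-event times have a positive lower bound and that $\boldsymbol e\to\boldsymbol 0$. The interpolants are projections onto increasing subspaces, so they converge in $\mathcal H_f$ to some $\hat f_\infty$. The function $d_\infty(t)=(f-\hat f_\infty)(\boldsymbol x(t))$ is Lipschitz, and $d-d_\infty\to0$. By (11), $\int_t^{t+h}d\,dt'\to0$ for every $h>0$. Hence $d_\infty\to0$, and $f=\hat f_\infty$ at every limit point of $\boldsymbol x(t)$.

*Infinitely many events.* The lengths $\ell_\kappa$ are eventually equal to some $\ell$. For large $\kappa$ we then have $\boldsymbol x(t_\kappa)=\boldsymbol z(t_\kappa)$ and $\boldsymbol x(t_\kappa+\ell/2)=\boldsymbol\xi_\kappa$.

Consider the open ball of radius $\delta(\ell)/2$ about a limit point of $(\boldsymbol z_\kappa)$. Each rational point in it is within reach infinitely often and has finitely many predecessors in the enumeration. So each is eventually used, and the whole ball consists of limit points of $\boldsymbol x(t)$. By analyticity, $f=\hat f_\infty$.

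On the other hand, all but finitely many samples satisfy $4x_1^2+x_2^2=4$. A single nonzero polynomial therefore vanishes at all samples. Passing to the limit in (19) gives $f\ne\hat f_\infty$, a contradiction.

*Finitely many events.* Eventually $\boldsymbol x=\boldsymbol z$, so $f=\hat f_\infty$ on the ellipse. Multiplying by $\exp(\|\boldsymbol z\|^2/2)$ gives an identity with finitely many terms,
$$\exp(\|\boldsymbol z(t)\|^2/4)=\sum_j\alpha_j\exp(\boldsymbol z(t)^\top\boldsymbol x(t_j)).$$
Here $\|\boldsymbol z(t)\|^2$ is an odd integer times $\sin^22t$ plus an even integer times $\cos^22t$. It thus equals $a_0+a_1\cos4t$ with $a_1\neq0$.

Both sides extend to entire functions of $t$. On the line $\operatorname{Im}t=y>0$, the left side has maximal modulus $\exp((a_0+|a_1|\cosh4y)/4)$. The modulus of the right side is at most $C\exp(C\exp(2y))$. This is impossible for large $y$. ∎

**Remark 1.** The trigger in [1, Thm. 3] is deterministic and causal, so Theorem 4 applies to it. The derivation of the inter-event bound there estimates $\dot\sigma$ by a multiple of $\dot r$. No such estimate is available for a moving reference, because $\boldsymbol x$ can change while $r$ stays constant. Our reference has a bounded but possibly discontinuous $n$-th derivative, which [1, Assumption 4] allows. Algorithm 1 escapes the construction because a reference fixed in advance cannot anticipate its clock.

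### B. Scenario 2: Fewer events

**Theorem 5.** Let $n\ge1$ and let $\gamma$ be uniform on $[-1,1]^n$. There are a reference satisfying Assumption 4 and a constant $c_n>0$, depending only on $n$, with the following property. For every initial state and every locally finite sequence of events, however chosen,
$$\int_0^\infty\|\boldsymbol e\|^2dt<\infty\quad\Longrightarrow\quad\liminf_{T\to\infty}N(T)\Big(\frac{\log\log T}{\log T}\Big)^n\ge c_n .$$

*Proof. Approximation error.* Take any $N$ samples and put $m=\lceil N^{1/n}\rceil+2$. Since $m^n>N$, some polynomial $\pi$ of degree less than $m$ in each variable vanishes at all samples and has $\int\pi^2d\gamma=1$. Its coefficients in the orthonormal tensor Legendre basis are at most $1$ in modulus.

By the three-term recurrence, the moduli of the monomial coefficients of the normalized Legendre polynomial of degree $j$ sum to at most $3^j\sqrt{2j+1}$. The corresponding sum for $\pi^2$ is thus at most $C_n^m$, where $C_n$ denotes constants that depend only on $n$. Hence $\|h_\pi\|\le C_n^m((2m)!)^{n/2}$, while $\int h_\pi d\gamma\ge\exp(-n/2)$. By (19),
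$$\max_{[-1,1]^n}|f-\hat f|\ \ge\ \langle f,f-\hat f\rangle=\|f-\hat f\|^2\ \ge\ \exp(-C_nm\log m). \tag{20}$$

*Reference.* We use a van der Corput-type sequence. Deal the binary digits of $j\in\mathbb N_0$, least significant first, cyclically to $n$ coordinates as successive digits after the binary point. Map the result affinely from $[0,1]^n$ to a point $\boldsymbol\xi_j\in[-1,1]^n$. Any $2^{nk}$ consecutive terms meet every closed dyadic subcube of generation $k$. Define $x_d$ by piecewise Hermite interpolation of degree $2n-1$ with $\boldsymbol x_d(j)=\boldsymbol\xi_j$. It satisfies Assumption 4.

*From tracking error to model error.* Since $|d|\le1$, both $\boldsymbol e$ and $\boldsymbol x$ are bounded and Lipschitz. Let $T$ be large. We may assume $N(T)\le\sqrt T$, as the bound is trivial for other $T$.

Then $[0,T]$ contains at least $T^{3/4}/2$ disjoint intervals of length $T^{1/4}$ on which the model is constant. On one of them, say $\mathbb I$, the integral of $\|\boldsymbol e\|^2$ is at most $CT^{-3/4}$. Lipschitz continuity gives $\|\boldsymbol e\|\le CT^{-1/4}$ on $\mathbb I$. The function $d=\dot r+k_cr$ is Lipschitz on $\mathbb I$. Averaging it over subintervals of length $T^{-1/8}$ gives $|d|\le CT^{-1/8}$ there.

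Every point of the cube is within $CT^{-1/(4n)}$ of $\boldsymbol x(\mathbb I)$. As $f-\hat f$ is $1$-Lipschitz, the left side of (20) is at most $CT^{-1/(8n)}$ for the model active on $\mathbb I$. Therefore
$$C_nm\log m\ge\frac{\log T}{8n}-\log C,\qquad m\le N(T)^{1/n}+3 ,$$
which implies the claim. ∎

## VII. Conclusion

Under Assumptions 1–4, feedback linearization with an event-triggered GP model tracks the reference asymptotically with probability one. This holds with an unknown input gain, noisy training data, any positive feedback gain and any prescribed minimum inter-event time. The proof combines random sampling by posterior variance, delayed activation of each model, and two rules that keep the estimator bounded. For the same control law with the GP interpolant and $n\ge2$, deterministic causal triggers cannot give this guarantee. For noiseless data and SE kernels, the scheme attains finite error energy with the smallest order of events that this control law permits in the worst case.

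## Appendix: A Determinant Bound for SE Kernels

The argument is the finite-rank splitting used for information gain bounds in [18].

**Lemma 4.** Let $k_f,k_g$ be of SE type, and let $(\boldsymbol x,u)$ range over a bounded set. There is $C\ge1$ such that the Gram matrix of any $N$ features satisfies, for all integers $m\ge1$ and all $\varsigma>0$,
$$\log\det(\boldsymbol I+\boldsymbol K/\varsigma)\le4m^n\log(1+CN/\varsigma)+\frac{N\,C^m}{\varsigma\,m!}.$$

*Proof.* After rescaling the coordinates, an SE kernel is a multiple of
$$\exp\Big(-\frac{\|\boldsymbol x\|^2+\|\boldsymbol x'\|^2}2\Big)\sum_\alpha\frac{\boldsymbol x^\alpha\boldsymbol x'^\alpha}{\alpha!}.$$
At most $m^n$ terms have $|\alpha|<m$. On the diagonal, the other terms sum to at most $\|\boldsymbol x\|^{2m}/m!$.

Apply this to both kernels and include their constant parts. This gives $\boldsymbol K=\boldsymbol K_1+\boldsymbol K_2$ with positive semidefinite summands, where
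$$\operatorname{rank}\boldsymbol K_1\le4m^n,\qquad \operatorname{tr}\boldsymbol K_1\le CN,\qquad \operatorname{tr}\boldsymbol K_2\le NC^m/m! .$$
By concavity of $\log\det$,
$$\log\det(\boldsymbol I+\boldsymbol K/\varsigma)\le\log\det(\boldsymbol I+\boldsymbol K_1/\varsigma)+\operatorname{tr}\boldsymbol K_2/\varsigma ,$$
and the claim follows. ∎

## References

[1] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," *IEEE Trans. Autom. Control*, vol. 65, 2020. arXiv:1911.06565.

[2] J. Umlauft, T. Beckers, A. Capone, A. Lederer, and S. Hirche, "Smart forgetting for safe online learning with Gaussian processes," *Proc. L4DC*, 2020.

[3] J. Jiao, A. Capone, and S. Hirche, "Backstepping tracking control using Gaussian processes with event-triggered online learning," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," *Proc. L4DC*, 2023.

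[5] X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche, "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[6] A. Lederer, A. Begzadić, S. Hirche, J. Cortés, and S. Herbert, "Safe barrier-constrained control of uncertain systems via event-triggered learning," arXiv:2408.16144, 2024.

[7] A. Lederer, J. Umlauft, and S. Hirche, "Episodic Gaussian process-based learning control with vanishing tracking errors," arXiv:2307.04415, 2023.

[8] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[10] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco, "Gaussian process optimization with adaptive sketching: Scalable and no regret," *Proc. COLT*, 2019.

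[11] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," arXiv:2207.06503, 2022.

[12] B. Bercu, "Weighted estimation and tracking for ARMAX models," *SIAM J. Control Optim.*, vol. 33, 1995.

[13] L. Guo, "Self-convergence of weighted least-squares with applications to stochastic adaptive control," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, 1962.

[15] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[16] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] C. Irrgeher, P. Kritzer, G. Leobacher, and F. Pillichshammer, "Integration in Hermite spaces of analytic functions," arXiv:1403.5102, 2014.

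[18] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," *Proc. AISTATS*, 2021.
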